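\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SNR}{SNR}

\title{Signal-to-Noise Rates of Importance Weighted Gradients are Elementary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rainforth et al.\ (2018) on the signal-to-noise ratio of gradient estimates in the importance weighted auto-encoder. It obtains the original remainder orders from the original moment assumptions, using one algebraic identity and one second-moment bound. It needs neither Taylor remainders of the logarithm nor inverse moments of the weights. We also correct a misprinted coefficient, which matters only where the derivative of the marginal likelihood vanishes. An exactly solvable model confirms the correction and shows that the remainder orders for the mean and variance are sharp.
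\end{abstract}

\section{Introduction}

The importance weighted auto-encoder (IWAE) of \citet{burda} trains a generative network and an inference network on a variational bound that tightens as the number of particles $K$ grows. \citet{rainforth} discovered that extra particles affect the two networks in opposite ways. With $M$ independent gradient estimates averaged, the signal-to-noise ratio (SNR) typically scales as $\sqrt{MK}$ for the generative network and as $\sqrt{M/K}$ for the inference network.

Their theorem also gives constants and error terms, and these require the mean and variance of the gradient estimate to within $O(K^{-2})$. The obstacle is that the estimate divides by the average importance weight, which can be arbitrarily close to zero.

In this work we show that the obstacle can be removed in a few lines. The gradient estimate is a weighted average of single-particle gradients, so it is never larger in magnitude than the largest of them, however small the weights are. These gradients have finite variance by hypothesis, and a small average weight is exponentially unlikely. Together these facts bound the error made by dropping the denominator. That one bound gives the mean and the variance, for both networks at once.

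\section{Background and Notation}

Fix an observation $x$, a generative model $p_\theta(x,z)$ with marginal likelihood $Z=p_\theta(x)$, and an inference model $q_\phi(z|x)$. Samples from $q_\phi$ are reparameterized as functions of $\phi$ and of noise whose law is free of the parameters. Independent samples $z_{m,k}$ give the weights and the gradient estimate
\begin{equation}
w_{m,k}=\frac{p_\theta(x,z_{m,k})}{q_\phi(z_{m,k}|x)},
\qquad
\Delta_{M,K}=\frac1M\sum_{m=1}^M\nabla\log\frac1K\sum_{k=1}^K w_{m,k}.
\end{equation}
Here $\nabla$ is the derivative in one coordinate of $\theta$ or $\phi$, with the noise held fixed. We write $w$ for a generic weight, $\sigma[\cdot]$ for standard deviation, and
\[
\SNR_{M,K}=\frac{|\E[\Delta_{M,K}]|}{\sigma[\Delta_{M,K}]},
\qquad
V=\frac{\Var[w]}{Z^2}.
\]
All $O(\cdot)$ terms refer to $K\to\infty$ at fixed parameters and do not depend on $M$.

We keep the conventions of \citet{rainforth}: the weights are positive, $\E[w]=Z$, and derivatives may be exchanged with expectations. We use only two instances of this exchange,
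\begin{equation}\label{eq:exchange}
\E[\nabla w]=\nabla Z,\qquad \E[\nabla(w^2)]=\nabla\E[w^2].
\end{equation}
Appendix~\ref{app:exchange} gives a sufficient condition for them and explains why the theorem presupposes them.

The original proof Taylor expands the logarithm twice, once for the variance and once for the mean, and differentiates the Lagrange remainders. It must therefore control derivatives of random intermediate points and take expectations of random $o(1)$ terms, and it treats both steps informally. Later rigorous analyses add an inverse moment assumption. \citet[Theorem~1]{daudel23} obtain the orders of the SNR from eighth moments and a fourth inverse moment of the average weight. \citet[Theorem~1]{daudel24} obtain the leading constants from second moments and $\E[w^{-\eta}]<\infty$ for some $\eta>0$, with remainders $o(K^{-1})$ in the mean and variance. Both papers cover a wider family of bounds than we do, but neither theorem gives the $O(K^{-2})$ remainders. For the bias of self-normalized importance sampling, \citet[Theorem~2.1]{deligiannidis} also assume an inverse moment, while \citet{shin} avoid one when the weights and the test function are bounded.

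Our ingredients come from the study of ratio estimators, where error bounds for the usual bias and variance approximations have a long history \citep{david}. Expanding a ratio algebraically and bounding a weighted average by its largest term is the method of \citet{doukhan}, who build on work of Collomb. \citet{agapiou} use this method, along with a split on the size of the average weight, to get $O(K^{-1})$ error bounds for importance sampling. Our contribution is to combine these devices with the exponential bound of \citet{chernoff} so that a single estimate yields the whole theorem under its own hypotheses.

\section{Deriving the Signal-to-Noise Ratio from a Single Bound}

The result below is Theorem~1 of \citet{rainforth}, with one coefficient corrected as explained in Section~\ref{sec:coef}.

\begin{theorem}\label{thm:snr}
Suppose that $w$ and $\nabla w$ have finite fourth moments and that $\Delta_{1,1}=\nabla\log w$ has finite, non-zero variance. Then, for a coordinate of $\theta$ or of $\phi$ respectively,
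\begin{align}
\SNR_{M,K}(\theta)&=\sqrt M\left|
\frac{\sqrt K\,\nabla_\theta Z-\frac{Z}{2\sqrt K}\nabla_\theta\Big(\frac{\Var[w]}{Z^2}\Big)+O(K^{-3/2})}
{\sqrt{\E\big[w^2(\nabla_\theta\log w-\nabla_\theta\log Z)^2\big]}+O(K^{-1})}\right|,
\label{eq:theta}\\[4pt]
\SNR_{M,K}(\phi)&=\sqrt M\left|
\frac{\nabla_\phi\Var[w]+O(K^{-1})}
{2Z\sqrt K\,\sigma[\nabla_\phi w]+O(K^{-1/2})}\right|.
\label{eq:phi}
\end{align}
\end{theorem}

\noindent\emph{Outline.}
The complete proof is in Appendix~\ref{app:proof}. As \citet{burda} observed, $\Delta_{1,K}$ is a weighted average of single-particle gradients. After subtracting $\nabla\log Z$, it takes the form $R=Y/(1-X)$, where $X$ and $Y$ are averages of centered i.i.d.\ variables. The error $D=R-Y$ from dropping the denominator satisfies
\[
D=XY+XD,\qquad \E[D^2]=O(K^{-2}).
\]
The identity writes $R$ as $Y+XY$, and $R^2$ as $Y^2$, plus further terms. The bound and the low moments of sample means show that each further term has mean $O(K^{-2})$.

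\subsection{The Generative Network Coefficient}\label{sec:coef}

Where \eqref{eq:theta} has $Z/(2\sqrt K)$, the original statement prints $1/(2Z\sqrt K)$. This is a slip in the last line of its derivation, whose preceding line agrees with \eqref{eq:theta}. Theorem~\ref{thm:snr} implies the printed formula in every case where that formula is true.

To see this, suppose first that $\nabla_\theta Z\ne0$. The printed numerator is then $1+O(K^{-1})$ times ours. Multiplying the top and bottom of \eqref{eq:theta} by this factor gives the printed formula, since the change in the denominator is absorbed by its $O(K^{-1})$ term. Now suppose that $\nabla_\theta Z=0$. The two formulas coincide if $Z=1$ or $\nabla_\theta V=0$. Otherwise the printed leading term is wrong by a factor of $Z^{-2}$.

\section{Exact Confirmation}\label{sec:example}

We now check the theorem on a model that can be solved for every $K$. This section is not needed for the proof. Let $x$ be a fair coin independent of $z>0$, with
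\[
p_\theta(x,z)=\tfrac12\theta^2ze^{-\theta z},\qquad q_\phi(z|x)=\phi e^{-\phi z},
\]
and take $z=\varepsilon/\phi$ for a standard exponential $\varepsilon$. Then $Z=1/2$ for all $\theta$. At $\theta=\phi=1$ the hypotheses hold, $\Delta_{1,K}(\phi)=-\Delta_{1,K}(\theta)$, and Appendix~\ref{app:example} gives
\begin{align}
\E[\Delta_{1,K}(\theta)]&=\frac{2}{K+1}=\frac2K-\frac2{K^2}+O(K^{-3}),\label{eq:exmean}\\
\Var[\Delta_{1,K}(\theta)]&=\frac{4K(2K^2+5K+5)}{(K+1)^2(K+2)(K+3)}=\frac8K-\frac{36}{K^2}+O(K^{-3}).\label{eq:exvar}
\end{align}
Both SNRs are thus asymptotic to $\sqrt{M/(2K)}$, as \eqref{eq:theta} and \eqref{eq:phi} predict. The printed coefficient would give four times this value for $\theta$. Both $K^{-2}$ terms are non-zero, so the $O(K^{-2})$ remainders in the mean and variance cannot be improved.

\section{Conclusions}

We have derived the SNR expansions for both IWAE networks from one second-moment bound. The finite variance of the single-particle gradient, which the theorem already assumes, is enough to handle small weights. Once it is used, the rest of the proof is algebra and the first four moments of a sample mean.

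\appendix

\section{Proof of the SNR Expansions}\label{app:proof}

We first prove a lemma on weighted averages. The theorem then follows by substitution.

\begin{lemma}\label{lem:ratio}
Let $(u_k,s_k)$ be i.i.d.\ copies of a pair $(u,s)$ with $u>0$, $\E[u]=1$ and $\E[us]=0$. Suppose that $\E[u^4]$, $\E[(us)^4]$ and $\E[s^2]$ are finite. Then $R=\sum_{k=1}^Ku_ks_k\big/\sum_{k=1}^Ku_k$ satisfies
\[
\E[R]=-\frac{\E[u^2s]}{K}+O(K^{-2}),\qquad
\E[R^2]=\frac{\E[u^2s^2]}{K}+O(K^{-2}).
\]
\end{lemma}

\begin{proof}
Put $X=\frac1K\sum_k(1-u_k)$, $Y=\frac1K\sum_ku_ks_k$ and $D=R-Y$. Since $R=Y/(1-X)$, we have $D=XR=XY+XD$. Substituting this into $R=Y+D$ and $R^2=Y^2+2YD+D^2$ gives
\begin{equation}\label{eq:identity}
R=Y+XY+X^2Y+X^2D,\qquad R^2=Y^2+2XY^2+2XYD+D^2.
\end{equation}

When a product of factors $X$ and $Y$ is multiplied out, every term in which some index occurs exactly once has mean zero. This leaves $K$ terms for two or three factors and at most $3K^2$ terms for four, with means bounded by the fourth-moment assumptions. Hence
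\begin{gather*}
\E[Y]=0,\qquad \E[XY]=-\E[u^2s]/K,\qquad \E[Y^2]=\E[u^2s^2]/K,\\
\E[X^2Y],\ \E[XY^2],\ \E[X^4],\ \E[X^2Y^2]=O(K^{-2}).
\end{gather*}
It now suffices to show that $\E[D^2]=O(K^{-2})$. Cauchy--Schwarz then gives the same order for $\E[X^2D]$ and $\E[XYD]$, the only other terms in \eqref{eq:identity}.

Since $\E[e^{-u}]<1$, we can fix $c\in(0,1)$ with $\rho:=\E[e^{c-u}]<1$. If $\frac1K\sum_ku_k\ge c$, then $|D|=|XY|/(1-X)\le|XY|/c$. Otherwise $\prod_je^{c-u_j}\ge1$ and $0<X<1$, and so $D^2\le R^2\le\sum_ks_k^2$ because $R$ is a weighted average of the $s_k$. In both cases,
\[
D^2\le\frac{X^2Y^2}{c^2}+\sum_{k=1}^Ks_k^2\prod_{j=1}^Ke^{c-u_j}.
\]
Bounding the factor $j=k$ by $e^c$ and using independence, we obtain
\[
\E[D^2]\le\frac{\E[X^2Y^2]}{c^2}+Ke^c\,\E[s^2]\,\rho^{K-1}=O(K^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snr}]
Take $u_k=w_{1,k}/Z$ and $s_k=\nabla\log w_{1,k}-\nabla\log Z$, so that $\Delta_{1,K}=\nabla\log Z+R$. As $us=\nabla u$ is a linear combination of $w$ and $\nabla w$, the moments required by Lemma~\ref{lem:ratio} are finite. By \eqref{eq:exchange},
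\[
\E[us]=\nabla\E[u]=0,\qquad \E[u^2s]=\tfrac12\nabla\E[u^2]=\tfrac12\nabla V.
\]
Averaging $M$ independent copies preserves the mean and divides the variance by $M$. Since $(\E[R])^2=O(K^{-2})$, the lemma gives
\begin{align*}
Z\sqrt K\,\E[\Delta_{M,K}]&=\sqrt K\,\nabla Z-\frac{Z}{2\sqrt K}\nabla V+O(K^{-3/2}),\\
Z^2MK\,\Var[\Delta_{M,K}]&=\E[w^2s^2]+O(K^{-1}).
\end{align*}
Here $\E[w^2s^2]>0$, because $w>0$ and $\Var[s]>0$. The square root of the second line is therefore $\sqrt{\E[w^2s^2]}+O(K^{-1})$, and dividing the first line by it gives \eqref{eq:theta}.

For a coordinate of $\phi$ we have $\nabla Z=0$, so $\nabla V=\nabla\Var[w]/Z^2$ and $\E[w^2s^2]=\E[(\nabla w)^2]=\Var[\nabla w]$. Multiplying the top and bottom of the same quotient by $2Z\sqrt K$ gives \eqref{eq:phi}.
\end{proof}

\section{Derivation of the Moments for the Exact Example}\label{app:example}

In the model of Section~\ref{sec:example}, put $r=\theta/\phi$. Then $w=\frac12r^2\varepsilon e^{(1-r)\varepsilon}$ and $V=2r^4/(2r-1)^3-1$ near $r=1$. The fourth moments of $w$ and $\nabla w$ are bounded near $\theta=\phi=1$, so \eqref{eq:exchange} holds by Appendix~\ref{app:exchange}. At this point, for the coordinate $\theta$, we have $u=\varepsilon$, $s=2-\varepsilon$, $\nabla_\theta V=-4$ and $\E[u^2s^2]=8$. Derivatives in $\phi$ have the opposite sign.

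Let $T=\sum_k\varepsilon_k$ and $Q=\sum_k\varepsilon_k^2$, so that $\Delta_{1,K}(\theta)=2-Q/T$. The sum of i.i.d.\ exponential variables is independent of their proportions, so $T$ is independent of $Q/T^2$. It follows that $\E[(Q/T)^j]=\E[Q^j]\,\E[T^j]/\E[T^{2j}]$. Using $\E[Q]=2K$, $\E[Q^2]=4K(K+5)$ and $\E[T^j]=K(K+1)\cdots(K+j-1)$, we find
\[
\E[Q/T]=\frac{2K}{K+1},\qquad \E[(Q/T)^2]=\frac{4K(K+5)}{(K+2)(K+3)},
\]
which give \eqref{eq:exmean} and \eqref{eq:exvar}.

\section{Exchange of Derivatives and Expectations}\label{app:exchange}

Suppose that $w$, besides being almost surely differentiable at the parameter value considered, is almost surely absolutely continuous in the chosen coordinate on an interval around it. Suppose also that the fourth moments of $w$ and $\nabla w$ are bounded on that interval. The difference quotients of $w$ and $w^2$ are averages of $\nabla w$ and $2w\nabla w$ over subintervals, so they are bounded in $L^2$. They are therefore uniformly integrable, and \eqref{eq:exchange} follows.

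Conversely, the conclusion of the theorem depends on this convention. Take a coordinate of $\phi$, do not assume \eqref{eq:exchange}, and apply Lemma~\ref{lem:ratio} with $s=\nabla\log w-\E[\nabla w]/Z$. If $\E[\nabla w]\ne0$, the SNR grows as $\sqrt K$, contrary to \eqref{eq:phi}. If $\E[\nabla w]=0$, we obtain \eqref{eq:phi} with $\E[\nabla(w^2)]$ in place of $\nabla\Var[w]=\nabla\E[w^2]$. Thus \eqref{eq:phi} itself forces the first identity in \eqref{eq:exchange}, and the second up to sign.

\begin{thebibliography}{10}

\bibitem[Agapiou et~al.(2017)]{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Burda et~al.(2016)]{burda}
Y.~Burda, R.~Grosse, and R.~Salakhutdinov.
Importance weighted autoencoders.
In \emph{ICLR}, 2016.

\bibitem[Chernoff(1952)]{chernoff}
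H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Daudel et~al.(2023)]{daudel23}
K.~Daudel, J.~Benton, Y.~Shi, and A.~Doucet.
Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2210.06226.

\bibitem[Daudel and Roueff(2024)]{daudel24}
K.~Daudel and F.~Roueff.
Learning with importance weighted variational inference: asymptotics for gradient estimators of the VR-IWAE bound.
arXiv:2410.12035, 2024 (revised version).

\bibitem[David and Sukhatme(1974)]{david}
I.~P. David and B.~V. Sukhatme.
On the bias and mean square error of the ratio estimator.
\emph{Journal of the American Statistical Association}, 69:464--466, 1974.

\bibitem[Deligiannidis et~al.(2026)]{deligiannidis}
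G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang.
On importance sampling and independent Metropolis--Hastings with an unbounded weight function.
arXiv:2411.09514, version of 2026.

\bibitem[Doukhan and Lang(2009)]{doukhan}
P.~Doukhan and G.~Lang.
Evaluation for moments of a ratio with application to regression estimation.
\emph{Bernoulli}, 15(4):1259--1286, 2009.

\bibitem[Rainforth et~al.(2018)]{rainforth}
T.~Rainforth, A.~R. Kosiorek, T.~A. Le, C.~J. Maddison, M.~Igl, F.~Wood, and Y.~W. Teh.
Tighter variational bounds are not necessarily better.
In \emph{ICML}, 2018. arXiv:1802.04537.

\bibitem[Shin et~al.(2026)]{shin}
S.~Shin, J.~Pang, and K.-S. Jun.
Uniform race: parameter-free approximate rejection sampling.
arXiv:2609.34639, 2026.

\end{thebibliography}

\end{document}
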